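# Self-Adaptive Algorithms without a Safeguarding Ball for Definable Strongly Monotone Variational Inequalities on Polyhedra

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F$ be a boundedly Lipschitzian and $\eta$-strongly monotone operator. Yang and He (2015) solve the variational inequality $\mathrm{VI}(C,F)$ with a stepsize proportional to $\|x_n-x_{n-1}\|^2/\|Fx_n-Fx_{n-1}\|^2$, and they keep the iterates bounded by projecting them onto a ball whose radius depends on $\eta$. We ask whether this stepsize can keep the iterates bounded by itself. It can if $C\subset\mathbb R^d$ is a polyhedron, the projection onto $C$ is exact, and $F$ is definable in an o-minimal structure (for instance, built from polynomials, exponentials and maxima). The method then converges from all initial points without the ball, without knowledge of $\eta$, and with no restriction on the growth of $F$. A sufficiently small constant damping factor, independent of the initial points, gives linear convergence. The proof rests on a nonlinear version of Kato's inequality $\|Ax\|^2\le 2\|x\|\|A^2x\|$, which holds asymptotically with the same best constant. Examples show that the ball-free method can diverge if definability is dropped, or if the exact projection is replaced by the half-space relaxation.

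## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. Given $F:H\to H$, the variational inequality $\mathrm{VI}(C,F)$ asks for a point $x^*\in C$ such that
$$\langle Fx^*,x-x^*\rangle\ge0,\quad\forall x\in C.\tag{1}$$
Throughout, $F$ is *boundedly Lipschitzian*, meaning Lipschitzian on each bounded set, and *$\eta$-strongly monotone* for some $\eta>0$:
$$\langle Fx-Fy,x-y\rangle\ge\eta\|x-y\|^2,\quad\forall x,y\in H.\tag{2}$$
He and Xu showed that such a problem is solvable, and they located its solution.

**Theorem 1** (see [1]). *$\mathrm{VI}(C,F)$ has exactly one solution $x^*$, and $\|x^*-u\|\le\|Fu\|/\eta$ for every $u\in C$.*

Yang and He [2] used this estimate to build a method that needs no Lipschitz constant. Write
$$\kappa(x,y)=\frac{\|Fx-Fy\|}{\|x-y\|}\quad(x\ne y),\qquad \kappa_n=\kappa(x_{n-1},x_n),\tag{3}$$
with $\kappa_n=\kappa_{n-1}$ if $x_n=x_{n-1}$. Suppose that $C=\{x:c(x)\le0\}$, where $c$ is convex and subdifferentiable and $\partial c$ is bounded on bounded sets. Following Fukushima [3], let $C_n=\{x:c(x_n)+\langle\xi_n,x-x_n\rangle\le0\}$ with $\xi_n\in\partial c(x_n)$. Let $S(x_0,r)$ be the closed ball with center $x_0$ and radius $r$.

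**Theorem 2** (see [2]). *Let $x_0\in C$, $r>\|Fx_0\|/\eta$ and $x_1\in S(x_0,r)\setminus\{x_0\}$. If $\lambda_n\in(0,1)$, $\lambda_n\to0$ and $\sum\lambda_n=\infty$, then the sequence*
$$x_{n+1}=P_{S(x_0,r)}P_{C_n}\big(x_n-\lambda_n\eta\kappa_n^{-2}Fx_n\big)\tag{4}$$
*converges strongly to $x^*$. The same holds with $P_C$ in place of $P_{C_n}$.*

The ball in (4) confines the iterates to a set on which $F$ is Lipschitzian. It is also the only reason why $\eta$ must be known, because the factor $\eta$ in the stepsize can be absorbed into $\lambda_n$. This suggests a question: *can the self-adaptive stepsize do the work of the ball?*

One might expect a negative answer. Prescribed stepsizes such as $1/n$ already fail for $Fx=x+x^3$ on the real line. Moreover, $\kappa_n$ describes $F$ only on the last step, which may be very short, and nothing limits the increase of the stepsize from one iteration to the next.

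We prove that the answer is nevertheless positive for definable operators on $\mathbb R^d$ when $P_C$ is used and $C$ is a polyhedron. This covers equations, complementarity problems and box constraints. The reason is an inequality of independent interest. For $C=\mathbb R^d$, it says that for every $\varepsilon>0$ and all sufficiently large $\|x\|$,
$$\|Fx\|\le(2+\varepsilon)\,\kappa(x,y)\max\{\|x\|,\|y\|\}\quad\text{whenever } y=x-\gamma Fx,\ \gamma>0.\tag{5}$$
Thus every secant taken along a step of the method, however short, detects the growth of $F$. The square in $\kappa_n^{-2}$ then turns (5) into a contraction estimate. For a linear monotone operator, (5) corresponds to Kato's inequality $\|Ax\|^2\le2\|x\|\|A^2x\|$ [4].

We also obtain convergence for a class of semilinear equations in Hilbert space. For the short Barzilai–Borwein stepsize [5], we obtain convergence on the same problems when $\sum\lambda_n=\infty$ and $\sum\lambda_n^2<\infty$. Two examples then show where the ball is needed. One is a smooth nondefinable function with $1\le F'(x)\le1+x^2$. The other is a semialgebraic planar problem on which the ball-free method converges with $P_C$ but diverges with $P_{C_n}$.

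The closest earlier result without a ball is that of He and Yang [6], who assume a global Lipschitz condition. Beyond that condition, several methods without line search are available. These include the method of He, Liu and Gibali [7], golden ratio and related algorithms [8–10], adaptive gradient descent [11], clipped projection methods [12], and stabilized or safeguarded Barzilai–Borwein methods [13, 14]. They do not need definability, and we make no claim of greater efficiency. To our knowledge, however, each of them restrains the step by an additional device, such as a bound on its length or a dependence on earlier stepsizes. Our results need no such device.

Proving an inequality along definable curves is a standard technique for Łojasiewicz-type inequalities; see [15]. Josz [16] used definability for the gradient method without a global Lipschitz condition, with a stepsize bound that depends on the set of initial points. We have not found (5), or its consequences for secant stepsizes, in the literature.

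Section 2 collects the tools. Section 3 contains the algorithm, the secant inequality, the convergence theorems and the examples.

## 2. Preliminaries

We use the following notation.

(i) $P_C$ is the metric projection onto $C$.

(ii) $N_C(x)=\{z:\langle z,y-x\rangle\le0\ \ \forall y\in C\}$ is the normal cone at $x\in C$.

(iii) $t_+=\max\{t,0\}$.

The projection is nonexpansive, and $y=P_Cz$ if and only if $y\in C$ and $z-y\in N_C(y)$. Hence, for each $\gamma>0$, the only fixed point of $P_C(I-\gamma F)$ is $x^*$. By (2), $\kappa(x,y)\ge\eta$ for all $x\ne y$. Nonexpansiveness and (2) give the following familiar estimate.

**Lemma 3.** *If $\|Fx-Fx^*\|\le K\|x-x^*\|$, then for every $\gamma>0$,*
$$\|P_C(x-\gamma Fx)-x^*\|^2\le(1-2\eta\gamma+\gamma^2K^2)\|x-x^*\|^2.$$

The next lemma is also standard.

**Lemma 4.** *Suppose that $s_{n+1}\le(1-a_n)s_n+a_nb_n$ and $a_n\in[0,1]$ for all large $n$, that $\sum a_n=\infty$, and that $(b_n)$ is bounded. Then $\limsup s_n\le\limsup b_n$.*

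*Proof.* If $b>\limsup b_n$, then $(s_{n+1}-b)_+\le(1-a_n)(s_n-b)_+$ for large $n$. Hence $(s_n-b)_+\to0$. ∎

Fix an o-minimal structure on the real field [17, 18]. This is a collection of subsets of the spaces $\mathbb R^k$, called *definable* sets, with three properties:

- It contains the semialgebraic sets.
- It is closed under Boolean operations, products and coordinate projections.
- Its members in $\mathbb R$ are finite unions of points and intervals.

A mapping is definable if its graph is. By Wilkie's theorem [19], one such structure contains every function built from polynomials, $\exp$, $\log$ and $\max$ by arithmetic operations and composition. We need two basic facts.

**Lemma 5** (see [17, 18]).

*(i) A definable function $\varphi:(t_0,\infty)\to\mathbb R$ is $C^1$ and monotone for large $t$, and its derivative is definable. In particular, $\varphi$ has a limit in $[-\infty,\infty]$.*

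*(ii) If $Z\subset\mathbb R\times\mathbb R^k$ is definable and its projection to $\mathbb R$ is unbounded above, then there is a definable mapping $z:(t_0,\infty)\to\mathbb R^k$ with $(t,z(t))\in Z$ for all $t>t_0$.*

It follows that a definable curve going to infinity is asymptotically straight, even over short intervals.

**Lemma 6.** *Let $p:(t_0,\infty)\to\mathbb R^d$ be definable, put $h=\|p\|$, and assume that $\liminf_{t\to\infty}h(t)/t>0$. Then $p/h$ tends to a unit vector $v$, and*
$$p(t)-p(\tau)=(h(t)-h(\tau))(v+o(1))\quad\text{as }\tau\to\infty,\text{ uniformly in }t>\tau.\tag{6}$$
*Moreover, for each $\beta\in(0,1)$, all large $\tau$ and all $t>\tau$,*
$$h(t)-h(\tau)\ge\beta\,h(t)\,\frac{t-\tau}{t}.\tag{7}$$

*Proof.* By Lemma 5(i), $p$ is eventually $C^1$ with $p'\neq0$, and $p'/\|p'\|$ tends to a unit vector $v$. The arc length of $p$ tends to infinity, so integration gives $p/h\to v$. Hence $h'=\langle p/h,p'\rangle=(1+o(1))\|p'\|>0$ and $p'=h'\cdot(v+o(1))$. Integrating over $[\tau,t]$ gives (6).

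The definable function $th'(t)/h(t)$ has a limit. This limit is at least $1$, since otherwise $h(t)=o(t)$. Thus $h(\tau)\le(\tau/t)^\beta h(t)$ for large $\tau$ and $t>\tau$. Now (7) follows from $u^\beta\le1-\beta(1-u)$ for $u\in[0,1]$. ∎

## 3. Iterative Algorithms

We study (4) with the exact projection, after deleting the ball and the factor $\eta$.

**Algorithm 7.** Choose distinct points $x_0,x_1\in C$ and positive numbers $\lambda_n$. With $\kappa_n$ as in (3), set
$$x_{n+1}=P_C(x_n-\gamma_nFx_n),\quad n\ge1,\tag{8}$$
where
$$\gamma_n=\frac{\lambda_n}{\kappa_n^2}=\lambda_n\frac{\|x_n-x_{n-1}\|^2}{\|Fx_n-Fx_{n-1}\|^2}.\tag{9}$$

If $x_{n+1}=x_n$ in (8), then $x_n=x^*$ and the iteration stops. We assume from now on that this does not happen.

We say that $(C,F)$ satisfies the *secant condition with constant $L$* if there is $R>0$ such that
$$\frac{\|x-y\|}{\gamma}\le L\,\kappa(x,y)\max\{\|x\|,\|y\|,R\}\tag{10}$$
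whenever $x\in C$, $\gamma>0$ and $y=P_C(x-\gamma Fx)\ne x$. The choice of origin is immaterial: after a translation, (10) holds with any constant larger than $L$, provided that $R$ is increased. The left side of (10) is at most $\|Fx\|$, with equality if $C=H$. In particular, the condition holds trivially when $C$ is bounded.

Our first main result is that the condition is automatic for definable operators on polyhedra.

**Theorem 8.** *Let $C\subset\mathbb R^d$ be a nonempty polyhedron, possibly the whole space. Let $F$ be definable, boundedly Lipschitzian and strongly monotone. Then $(C,F)$ satisfies the secant condition with every constant $L>2$. The number $2$ cannot be lowered, even for linear operators and $C=\mathbb R^2$.*

*Proof.* Write $C=\{x:\langle a_i,x\rangle\le b_i,\ 1\le i\le m\}$, with $m\ge0$, and fix $L>2$. It suffices to prove that
$$\frac{\|x-y\|}{\gamma}\le L\,\kappa(x,y)\max\{\|x\|,\|y\|\}\tag{11}$$
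for all $\gamma>0$ when $\|x\|$ exceeds some $R_0$. Indeed, for $\|x\|\le R_0$, inequality (10) holds as soon as $\eta R\ge\sup_{\|x\|\le R_0}\|Fx\|$. Suppose, to the contrary, that (11) fails at points $x$ of arbitrarily large norm.

*Step 1: a curve of counterexamples.* Since $C$ is a polyhedron, $y=P_C(x-\gamma Fx)$ means that $y\in C$ and that, for some multipliers $\nu_i$,
$$\frac{x-y}{\gamma}=Fx+\sum_{i=1}^m\nu_ia_i,\qquad \nu_i\ge0,\qquad\nu_i\,(b_i-\langle a_i,y\rangle)=0.\tag{12}$$
These conditions and the failure of (11) describe a definable set. By Lemma 5(ii), there are definable functions $x(t),y(t)\in C$, $\gamma(t)>0$ and $\nu_i(t)$, for large $t$, such that $\|x(t)\|=t$, $x(t)\ne y(t)$, (12) holds and (11) fails. Put
$$\delta=\|x(t)-y(t)\|,\qquad\kappa=\kappa(x(t),y(t)),\qquad M=\max\{t,\|y(t)\|\}.$$
Then
$$\delta/\gamma>L\kappa M\ge L\eta t.\tag{13}$$

Let $J$ be the set of indices $i$ with $\nu_i(t)\to\infty$. By Lemma 5(i), these multipliers are eventually positive and increasing, and the others are bounded for large $t$. Define
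$$g(t)=Fx(t)+\sum_{i\in J}\nu_i(t)a_i,\qquad h(t)=\|g(t)\|.$$
By (12), $g(t)$ differs from $(x(t)-y(t))/\gamma(t)$ by a bounded vector. Hence (13) gives
$$\liminf_{t\to\infty}\frac{h(t)}{\kappa M}\ge L.\tag{14}$$
In particular, Lemma 6 applies to both $g$ and $x$. Let $v=\lim g(t)/h(t)$ and $w=\lim x(t)/t$. We also have $(x(t)-y(t))/\delta\to v$.

*Step 2: comparison with an earlier point of the curve.* Let $\tau<t$ be large, and put
$$s=t-\tau,\qquad q=x(\tau)-y(t),\qquad D=h(t)-h(\tau).$$
Monotonicity of $F$ gives $\langle Fy(t)-Fx(\tau),q\rangle\le0$. For $i\in J$, the $i$th constraint is active at $y(t)$. So $\langle a_i,q\rangle\le0$, and therefore $(\nu_i(t)-\nu_i(\tau))\langle a_i,q\rangle\le0$. Adding these inequalities yields
$$\langle g(t)-g(\tau),q\rangle\le\langle Fx(t)-Fy(t),q\rangle\le\kappa\delta\|q\|.\tag{15}$$
Fix $\beta\in(2/L,1)$. As $\tau\to\infty$, Lemma 6 gives
$$g(t)-g(\tau)=D(v+o(1)),\qquad q=\delta(v+o(1))-s(w+o(1)),\qquad D\ge\beta h(t)\frac st.\tag{16}$$

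*Step 3: choice of the earlier point.* Let $\alpha=\langle v,w\rangle$ and $\delta_0=\lim\delta/t\in[0,\infty]$. The limit exists by Lemma 5(i). In each of three exhaustive cases, we choose $\tau=\tau(t)\to\infty$ so as to obtain
$$\beta h(t)\le(2+o(1))\kappa M.\tag{17}$$

(a) Suppose that $\delta_0<2\alpha$, so that $\alpha>0$. Take $s=\delta/(2\alpha)$. Then $\lim s/t<1$, so $\tau\to\infty$. Also $q/s\to2\alpha v-w$, which is a unit vector whose inner product with $v$ is $\alpha$. By (15) and (16),
$$D(\alpha+o(1))\le\kappa\delta=2\alpha\kappa s.$$
The lower bound for $D$ gives (17).

(b) Suppose that $\delta_0=0$ and $\alpha\le0$. Take $s=\delta$. Then $q/s\to v-w$, which has norm at most $2$ and inner product at least $1$ with $v$. Hence $D\le(2+o(1))\kappa s$, and (17) follows again.

(c) Suppose that $\delta_0>0$ and $\delta_0\ge2\alpha$. Take $\tau=\sqrt t$. Then $s/t\to1$ and $q/\delta\to v-w/\delta_0$, with $1/\infty=0$. The inner product of this limit with $v$ is $1-\alpha/\delta_0\ge1/2$. Moreover, $\|q\|\le\sqrt t+\|y(t)\|\le(1+o(1))M$. Thus (15) gives $D\le(2+o(1))\kappa M$, and (17) follows.

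Since $\beta L>2$, (17) contradicts (14). This proves the secant condition.

*Step 4: sharpness.* Let $C=\mathbb R^2$ and $F=A+\eta I$, where
$$A=\begin{pmatrix}1&-1\\1&0\end{pmatrix}.$$
The matrix $A$ is monotone, $Ae_1=(1,1)$ and $A^2e_1=(0,1)$. Take $x=te_1$ with $t\ge R$, and take $\gamma$ so small that $\|y\|\le\|x\|$. Then (10) requires $L\ge\|Fe_1\|^2/\|F^2e_1\|$, and this quotient tends to $2$ as $\eta\to0$. ∎

We now return to a general Hilbert space. The secant condition concerns the step already taken, and the next lemma transfers it to the step that follows.

**Lemma 9.** *Assume that $x^*=0$ and that (10) holds. Let $x_0\neq x_1$ lie in $C$, and let $(x_n)$ satisfy (8) with arbitrary $\gamma_n>0$. Put*
$$s_n=\|x_n\|^2,\qquad M_n=\max\{s_{n-1},s_n\},\qquad B=L^2+4.$$
*Then*
$$s_{n+1}\le(1-2\eta\gamma_n)s_n+B\gamma_n^2\kappa_n^2\max\{M_n,R^2\},\quad n\ge2.\tag{18}$$

*Proof.* Let $G=(x_{n-1}-x_n)/\gamma_{n-1}$ and $W=G-(Fx_{n-1}-Fx_n)$. Monotonicity gives $\langle G,Fx_{n-1}-Fx_n\rangle\ge0$. Together with (10), this shows that
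$$\|W\|^2\le\|G\|^2+\kappa_n^2\|x_{n-1}-x_n\|^2\le B\kappa_n^2\max\{M_n,R^2\}.\tag{19}$$
Since $W-Fx_n=G-Fx_{n-1}\in N_C(x_n)$, we have
$$\langle Fx_n,x_n-x_{n+1}\rangle\le\langle W,x_n-x_{n+1}\rangle.$$
By (1) and (2), $\langle Fx_n,x_n\rangle\ge\eta s_n$. Since $0\in C$, (8) gives $\langle x_{n+1}-x_n+\gamma_nFx_n,x_{n+1}\rangle\le0$. Therefore
$$\begin{aligned}s_{n+1}&\le s_n-\|x_n-x_{n+1}\|^2-2\gamma_n\langle Fx_n,x_{n+1}\rangle\\
&\le(1-2\eta\gamma_n)s_n+2\gamma_n\langle W,x_n-x_{n+1}\rangle-\|x_n-x_{n+1}\|^2\\
&\le(1-2\eta\gamma_n)s_n+\gamma_n^2\|W\|^2.\end{aligned}$$
Now apply (19). ∎

**Theorem 10.** *Let $F$ be boundedly Lipschitzian and strongly monotone, and let $(C,F)$ satisfy the secant condition. There is $\bar\lambda>0$, depending only on $C$ and $F$, with the following property. If $\limsup\lambda_n<\bar\lambda$ and $\sum\lambda_n=\infty$, then Algorithm 7 converges strongly to $x^*$ from all initial points. If also $\liminf\lambda_n>0$, the convergence is R-linear.*

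*Proof.* Translate so that $x^*=0$, and use the notation of Lemma 9. Let $K$ be a Lipschitz constant of $F$ on $S(0,R)$, and set
$$\bar\lambda=\min\{\eta/B,\ \eta^3/K^2\}.$$
Choose $n_0\ge2$ such that $\lambda_n\le\bar\lambda$ for $n\ge n_0$. Since $\kappa_n\ge\eta$, for these $n$ we have
$$2\eta\gamma_n\le\tfrac12,\qquad\gamma_nK^2\le\eta,\qquad B\gamma_n\kappa_n^2=B\lambda_n\le\eta.$$
Apply Lemma 9 if $\|x_n\|\ge R$, and Lemma 3 otherwise. In both cases,
$$s_{n+1}\le(1-2\eta\gamma_n)s_n+\eta\gamma_nM_n\le(1-\eta\gamma_n)M_n,\quad n\ge n_0.\tag{20}$$

Thus $M_n$ is eventually nonincreasing, and its limit $M$ equals $\limsup s_n$. In particular, $(x_n)$ is bounded. Hence $(\kappa_n)$ is bounded and $\sum\gamma_n=\infty$. Lemma 4, applied to the first inequality in (20), gives $M\le M/2$. So $M=0$.

If $\liminf\lambda_n>0$, then $\gamma_n\ge\gamma_*$ for some $\gamma_*>0$. In that case (20) gives $M_{n+2}\le(1-\eta\gamma_*)M_n$ for $n\ge n_0$. ∎

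Theorems 8 and 10 together give the positive answer announced in the introduction.

**Corollary 11.** *Let $C\subset\mathbb R^d$ be a nonempty polyhedron, and let $F$ be definable, boundedly Lipschitzian and strongly monotone.*

*(i) If $\lambda_n\to0$ and $\sum\lambda_n=\infty$, then Algorithm 7 converges to $x^*$ from all initial points.*

*(ii) There is $\bar\lambda>0$, independent of the initial points, such that the convergence is R-linear for every constant $\lambda_n\equiv\lambda\in(0,\bar\lambda)$.*

No constant of the problem enters the algorithm in part (i). Part (ii) is an existence statement, and the proof does not provide a computable value of $\bar\lambda$.

Theorem 8 does not extend to all polynomial operators on $\ell^2$. To see this, take
$$(Fx)_j=x_j+\int_0^{x_j}u^2(1-u/j)^2\,du.$$
At $x=je_j$ we have $\|Fx\|=j+j^3/30$, while $\kappa(x,x-\gamma Fx)\to1$ as $\gamma\to0$. The secant condition does hold for the following class of equations in infinite dimensions.

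**Proposition 12.** *Let $C=H$ and $F=A+\nabla f$, where $A$ is Lipschitzian on $H$ and $\eta$-strongly monotone. Assume that $f=p^2$, where $p:H\to[0,\infty)$ is convex with $p(0)=0$, and that $f$ has a boundedly Lipschitzian gradient. Then the secant condition holds, so Theorem 10 applies.*

*Proof.* Let $y=x-\gamma Fx\ne x$. Put $v=Fx/\|Fx\|$, $\delta=\|x-y\|$ and $M=\max\{\|x\|,\|y\|,1\}$. There is a constant $\ell$, depending only on $A$, with $\|Ax\|\le\ell M$. If $\|Fx\|\le2\ell M$, then (10) holds with $L=2\ell/\eta$ and $R=1$.

Otherwise, put $D=\langle\nabla f(x),v\rangle$ and $E=\langle\nabla f(y),v\rangle$. Since $\|Ax\|\le\|Fx\|/2$, we have $D\ge\|Fx\|/2$. Convexity of $f$ gives
$$f(x)\le\langle\nabla f(x),x\rangle\le\tfrac32\|Fx\|M\le3DM.$$
Monotonicity of $A$ gives $\kappa(x,y)\delta\ge D-E$.

If $E\le D/2$, then $D-E\ge\delta D/(4M)$, because $\delta\le2M$.

If $E>D/2$, then $p$ is positive and differentiable at both $x$ and $y$. Convexity of $p$ gives $E/p(y)\le D/p(x)$, and convexity of $f$ gives $f(x)-f(y)\ge\delta D/2$. Hence
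$$D-E\ge D\Big(1-\sqrt{f(y)/f(x)}\Big)\ge D\,\frac{f(x)-f(y)}{2f(x)}\ge\frac{\delta D}{12M}.$$
In both cases $\|Fx\|\le24\,\kappa(x,y)M$. ∎

For instance, Proposition 12 covers the weak form of $-\Delta u+u^3=\varphi$ in $H_0^1(\Omega)$, with $\Omega\subset\mathbb R^3$ a bounded domain, $\varphi\in H^{-1}(\Omega)$ and $p(u)=\frac12\|u\|_{L^4}^2$.

Lemma 9 also applies to other secant stepsizes, if $(\lambda_n)$ is square summable. For the negative statements below, we assume that for some $\varepsilon\in(0,1)$,
$$\varepsilon2^{-n}\le\lambda_n<1,\quad n\ge1.\tag{21}$$
This includes all constant sequences in $(0,1)$ and all sequences $(n+1)^{-a}$ with $a>0$.

**Theorem 13.** *Consider the iteration (8), started from distinct points of $C$, with $\gamma_n=\lambda_n\mu_n$ and $\lambda_n>0$.*

*(i) Let $(C,F)$ be as in Theorem 10, and let $\sum\lambda_n=\infty$ and $\sum\lambda_n^2<\infty$. Then $x_n\to x^*$ strongly from all initial points if $\mu_n=\kappa_n^{-\theta}$ with $\theta\ge1$, or if $\mu_n$ is the short Barzilai–Borwein stepsize*
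$$\mu_n=\frac{\langle Fx_n-Fx_{n-1},x_n-x_{n-1}\rangle}{\|Fx_n-Fx_{n-1}\|^2}.\tag{22}$$

*(ii) Let $\mu_n=\kappa_n^{-\theta}$ with $0\le\theta<1$, and assume (21). For $C=\mathbb R$ and $Fx=x+x^3$, some initial points give $|x_n|\to\infty$.*

*Proof.* (i) The stepsize (22) lies in $[\eta/\kappa_n^2,1/\kappa_n]$. Thus, for either rule, $\gamma_n\kappa_n\le a\lambda_n$ with a constant $a$. Translate so that $x^*=0$. Lemma 9 gives
$$\max\{M_{n+1},R^2\}\le(1+Ba^2\lambda_n^2)\max\{M_n,R^2\},\quad n\ge2.$$
Hence $(x_n)$ is bounded, and $\mu_n$ stays between two positive constants. So $\gamma_n\to0$ and $\sum\gamma_n=\infty$. By Lemma 3, $s_{n+1}\le(1-\eta\gamma_n)s_n$ for large $n$, and therefore $s_n\to0$.

(ii) Put $\Lambda=2^{1/(2-2\theta)}>1$. Suppose that
$$|x_n|\ge\max\{1,|x_{n-1}|\},\qquad\varepsilon2^{-n}|x_n|^{2-2\theta}\ge4(\Lambda+1).\tag{23}$$
Then $\kappa_n=1+x_n^2+x_nx_{n-1}+x_{n-1}^2\le4x_n^2$, and so
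$$|x_{n+1}|\ge(\gamma_nx_n^2-1)|x_n|\ge\Lambda|x_n|.$$
Thus (23) passes from $n$ to $n+1$. It holds for $n=1$ if $x_0=1$ and $x_1$ is large. ∎

We finish with two examples. In both we take $\eta=1$, so (9) is exactly the stepsize of (4). The first shows that definability cannot be replaced by smoothness and polynomial growth.

**Example 14.** *For every sequence satisfying (21), there is a $C^\infty$ function $F:\mathbb R\to\mathbb R$ with $1\le F'(x)\le1+x^2$ such that Algorithm 7, with $C=\mathbb R$ and suitable initial points, generates an unbounded sequence.*

*Proof.* We construct $Fx=x+\psi(x)$ together with the iterates. Put $\sigma_k=(-1)^{k-1}$. Start with
$$x_0=-1,\qquad\psi=0\text{ on }[-1,1],\qquad x_1=R_1\ge\max\{54^2,64/\varepsilon^2\}.$$

Suppose that $x_{2k-1}=\sigma_kR_k$, where $R_k\ge16^{k-1}R_1$, that $|x_{2k-2}|<R_k$, and that $\sigma_k\psi(x_{2k-2})\le0$. Prescribe
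$$\psi=\sigma_kR_k^{5/2}\quad\text{on }I_k=\sigma_k[R_k-1,R_k].$$
Then $\kappa_{2k-1}\ge R_k^{3/2}/2$. The next step points toward $0$, and its length is positive and at most
$$4R_k^{-3}(R_k+R_k^{5/2})\le8R_k^{-1/2}\le1.$$
Hence $x_{2k}\in I_k$ and $\kappa_{2k}=1$. By (21), $\lambda_{2k}\sqrt{R_k}\ge2$. Therefore $x_{2k+1}=\sigma_{k+1}R_{k+1}$ with
$$R_{k+1}\ge\lambda_{2k}R_k^{5/2}-R_k\ge R_k^2.$$
This continues the induction.

It remains to define $\psi$ elsewhere. On $\sigma_k[R_k/3,2R_k/3]$, let it pass smoothly and monotonically from its preceding value on that half-line to $\sigma_kR_k^{5/2}$. Keep it locally constant off these intervals. This can be done with
$$0\le\psi'(x)\le6R_k^{3/2}\le R_k^2/9\le x^2$$
on the $k$th interval. ∎

The second example shows that the half-space relaxation can need the ball even where the exact projection does not.

**Example 15.** *There are a polyhedral convex function $c$ and a semialgebraic, boundedly Lipschitzian, $1$-strongly monotone gradient $F$ on $\mathbb R^2$ with the following property. For every sequence satisfying (21), the iteration*
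$$x_{n+1}=P_{C_n}(x_n-\lambda_n\kappa_n^{-2}Fx_n)\tag{24}$$
*is unbounded for some $x_0\in C=\{c\le0\}$ and $x_1\in S(x_0,\|Fx_0\|)$. Corollary 11 applies to the same problem.*

*Proof.* Take unit vectors $a,b$ with $\langle a,b\rangle=-1/2$, and define
$$c(x)=\max\{-\langle a+2b,x\rangle,\ -\langle2a+b,x\rangle\},$$
$$Fx=x+\langle a,x\rangle_+^3\,a+\langle b,x\rangle_+^3\,b.$$
Then $C$ is the cone generated by $a$ and $b$, and $x^*=0$. The data are unchanged when $a$ and $b$ are exchanged.

Suppose that
$$x_{2k-2}=\rho a,\qquad x_{2k-1}=-2ta,\qquad0<\rho\le t,\qquad\lambda_{2k}t\ge3\cdot10^4.\tag{25}$$
We have $Fx_{2k-1}=-2ta+t^3b$ and $Fx_{2k-2}=(\rho+\rho^3)a$. The inner product of their difference with $b$ is at least $t^3$. Hence $\kappa_{2k-1}\ge t^2/3$ and $\gamma_{2k-1}\le9/t^4$.

Only the second piece of $c$ is active at $x_{2k-1}$. So $C_{2k-1}$ is the half-plane bounded by the line $\mathbb Rb$ and containing $a$. The point being projected in (24) lies outside this half-plane. Thus
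$$x_{2k}=\rho'b,\qquad\rho'=t-\gamma_{2k-1}(t+t^3)\in[t-18/t,\ t].$$
Now $\|x_{2k-1}-x_{2k}\|\ge\sqrt3\,t$, and
$$Fx_{2k-1}-Fx_{2k}=x_{2k-1}-x_{2k}+(t^3-\rho'^3)b,\qquad0\le t^3-\rho'^3\le54t.$$
Consequently $\kappa_{2k}\le33$.

At $x_{2k}$, again only the second piece of $c$ is active, so $C_{2k}=C_{2k-1}$. Since $Fx_{2k}=(\rho'+\rho'^3)b$, the next step stays on the line $\mathbb Rb$. It gives $x_{2k+1}=-2t'b$, where
$$2t'\ge\frac{\lambda_{2k}}{33^2}\Big(\frac t2\Big)^3-t\ge2t^2.$$
We have returned to the configuration in (25), with $a$ and $b$ exchanged and with $t'\ge t^2\ge4t$.

Start with $x_0=t_1a$ and $x_1=-2t_1a$, where $\varepsilon t_1\ge12\cdot10^4$. By (21), the last condition in (25) then holds at every stage. Hence the iterates are unbounded. ∎

We leave open whether Corollary 11 extends to exact projections onto all unbounded closed convex definable sets. The proof of Theorem 8 uses polyhedrality to obtain finitely many fixed normals with eventually monotone multipliers.
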